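# Random pins – When a conditional sampler can follow any gradual deformation in an inverse problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Realistic geological priors are often available only through a conditional simulator. Samplers such as PoPEx and iterative spatial resampling steer this tool with synthetic hard data, or *pins*. They use neither a parameterization nor a gradient, and we ask how much is lost in this way.

We study the annealed Metropolis sampler that keeps $k$ random pixels of the current model and simulates the others anew. The prior is any law on categorical images. The simulator is assumed to be exact or nearly so, and $k$ to be large enough for proposals to be accepted with constant probability from all but rare states. Suppose that some random deformation, possibly unknown, follows the tempered posteriors in $S$ steps. Suppose also that each step changes every fixed bounded linear statistic by at most a small multiple of $k^{-3/2}$, in the sub-Gaussian sense. We prove that the sampler then reaches accuracy $\varepsilon$ with $O(S^2/\varepsilon^2)$ forward evaluations. No convexity or spectral gap is required.

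A grid-independent $k$ ensures acceptance for linear data under every prior, and for averaged steady-state heads under every prior with bounded interface area. If the prior has a hidden Lipschitz parameterization, of any dimension and with small defect, in which the posterior satisfies a Poincaré inequality, we obtain a polynomial bound without annealing. Finally, the exponent $3/2$ is optimal. For steps larger by a superlogarithmic factor, there are problems that no black-box algorithm solves with polynomially many calls.

**Keywords:** Bayesian inversion, conditional simulation, iterative spatial resampling, gradual deformation, annealing, Markov chain comparison

# 1 Introduction

## 1.1 Motivation

Groundwater flow is governed by channels, lenses and layers, which are best described by maps of discrete facies. Two families of methods are used to fit such maps to indirect observations.

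The first family writes the map as a function of continuous parameters and moves these parameters little by little. It contains gradual deformation [Hu, 2000], the closely related pCN sampler [Cotter et al., 2013], and inversion in the latent space of a neural network [Laloy et al., 2018]. Its success depends on finding a good parameterization.

The second family only asks a simulator for realizations that honor given pixel values. It contains iterative spatial resampling (ISR) [Mariethoz et al., 2010], sequential Gibbs sampling [Hansen et al., 2012], and the PoPEx algorithm of Jäggli [2018]. That thesis presents independence of the parameterization as a main asset, and obtains good results with a few dozen pins on grids of up to 20 000 pixels. Its theory is asymptotic, however. It does not say how many pins or forward evaluations are needed, nor whether a well-chosen parameterization could do far better.

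This leads to our question. *If an inverse problem can be solved by gradually deforming the models in some way, can it be solved by conditional simulation alone?*

## 1.2 Preview and Scope

Some hypothesis is unavoidable. Importance sampling from the prior typically costs the exponential of the information gained [Chatterjee and Diaconis, 2018], and posterior sampling can be intractable even when the prior is easy to sample [Gupta et al., 2024].

The known positive results depend on a particular structure. Dimension-free spectral gaps for pCN need a Gaussian reference measure [Hairer et al., 2014]. Analyses of chains based on pinning usually require correlation bounds for the pinned measures [Anari et al., 2020, Chen and Eldan, 2022]. The closest result is that of Guo et al. [2025]. They show that annealed Langevin sampling is efficient when the annealing path has small Wasserstein action, for a smooth density on $\mathbb R^d$ whose gradient is available. We are not aware of a comparable guarantee for a prior that is known only through hard conditioning.

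The algorithm studied here is not new. It is ISR with annealing, and tempered versions of such resampling have been used by Laloy et al. [2016] and Amaya et al. [2022]. Our contribution is the following theory. The first three items assume that the proposals with $k$ pins are accepted often enough (assumption 3.1.1), which section 3.2 verifies in concrete settings.

- Up to a constant factor and a small additive error, the Dirichlet form of ISR dominates that of *every* sampler whose steps are small enough on linear statistics (proposition 4.1.1). Such steps may change most of the pixels.
- If a sufficiently gradual deformation follows the tempered posteriors in $S$ steps, annealed ISR needs $O(S^2)$ steps at fixed accuracy (theorem 4.2.1). This is the main result. Proposition 4.2.3 is a converse.
- ISR converges in polynomially many steps if the posterior satisfies a Poincaré inequality in *some* Lipschitz parameterization with small defect (theorem 5.1.1). Section 5.2 verifies all hypotheses for certain layered and textured media.
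- Up to a logarithm, no black-box algorithm can do the same for larger steps (theorem 6.1.1).

Several tools are borrowed: comparison along paths [Diaconis and Saloff-Coste, 1993], the overlap of transitions from nearby states [Lovász, 1999], weak Poincaré inequalities [Röckner and Wang, 2001], and the structure of the independence sampler [Liu, 1996]. The union bound in lemma 2.2.1 is akin to the description-length argument of Dwork et al. [2015].

# 2 Probabilistic Inverse Problem

## 2.1 Model Space

A **model** is an element $m$ of $\mathcal M=\{1,\dots,s\}^n$, with $n$ pixels and $s\ge2$ facies. The pixels carry fixed weights $\lambda_i>0$ that sum to one. They are uniform in the geometric examples and in section 6.

The **prior** $\rho$ is any probability on $\mathcal M$. The **misfit**, or negative log-likelihood, is a function $\Phi:\mathcal M\to[0,J]$, where $J$ is a positive integer. Computing it costs one forward evaluation. The **tempered posteriors** are

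$$\sigma_j\propto L_j\,\rho,\qquad L_j=e^{-j\Phi/J},\qquad j=0,\dots,J,$$

and $\sigma=\sigma_J$ is the **posterior**. The bounds on $\Phi$ give

$$\sigma_{j-1}\le e\,\sigma_j,\qquad \sigma_j\le e^J\rho,\qquad \rho\le e^J\sigma. \tag{2.1}$$

We write $\mu(f)$ for the mean of $f$ under $\mu$. The total variation distance $\mathrm{TV}(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over $0\le f\le1$.

A **soft model** $p$ assigns a probability vector $p_i$ on the facies to each pixel. Models are special soft models. We put

$$\operatorname{dist}(p,p')=\sum_i\lambda_i\,\mathrm{TV}(p_i,p_i').$$

For two models this is the weight of the pixels where they differ. A **linear statistic** is a function

$$w(p)=\sum_{i}\lambda_i\sum_c w(i,c)\,p_i(c),\qquad |w(i,c)|\le1 .$$

A random pair $(Y,Y')$ of soft models has **amplitude** at most $\eta$ if

$$\mathbb E\exp\Big(\big(w(Y')-w(Y)\big)^2/\eta^2\Big)\le2\quad\text{for every fixed linear statistic } w. \tag{2.2}$$

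This is a bound on an Orlicz norm, so amplitudes obey the triangle inequality. It is a weak requirement. On a uniform grid, two independent images with independent, identically distributed pixels differ in a fixed fraction of the pixels, yet their amplitude is $O(n^{-1/2})$.

We use the following standard fact. If $\mathbb Ee^{uX}\le e^{u^2v^2/2}$ for all real $u$, then

$$\mathbb Ee^{X^2/\eta^2}\le(1-2v^2/\eta^2)^{-1/2}\qquad\text{for }\eta^2>2v^2. \tag{2.3}$$

The right side is less than 2 for $\eta=2v$.

A **parameterization** of the prior consists of a random pair $(Z,M)$ and a map $G$ from $\mathbb R^d$ to soft models. Here $M\sim\rho$, the vector $Z$ has a density on $\mathbb R^d$, and

$$\operatorname{dist}\big(G(z),G(z')\big)\le\kappa\,|z-z'|.$$

Its **defect** is the amplitude of $(M,G(Z))$. The defect accounts for pixelization and for fine random texture.

**Example 2.1.1** (Gradual deformation)**.** Let $Z,\xi$ be independent standard Gaussian vectors and let $Z_\omega=Z\cos\omega+\xi\sin\omega$. The function $w\circ G$ is $2\kappa$-Lipschitz, and the derivative of $Z_\omega$ is a standard Gaussian vector independent of $Z_\omega$. Write the increment of $w\circ G$ as an integral over the angle and apply Jensen's inequality [Pisier, 1986]. This gives the hypothesis of (2.3) with $v=2\kappa\omega$. Hence $(G(Z),G(Z_\omega))$ has amplitude at most $4\kappa\omega$, in every dimension $d$.

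**Example 2.1.2** (Noising and denoising)**.** Let $M$ follow any prior. Add independent Gaussian noise of variance $\tau^2/\lambda_i$ to each indicator $\mathbf 1(M_i=c)$. Then draw $M'$ from the conditional law of $M$ given the noisy array $O$, as an exact diffusion model would. Both $w(O)-w(M)$ and $w(O)-w(M')$ are centered Gaussian variables of variance at most $s\tau^2$. Hence $(M,M')$ has amplitude at most $4\tau\sqrt s$.

## 2.2 Pin Statistics

Let $I=(i_1,\dots,i_k)$ be $k$ pixels drawn independently from $\lambda$. The **pins** of a model $m$ are the hard data $\mathbf{hd}=(I,m_I)$. A **$k$-pin statistic** is a function

$$g(m)=\mathbb E_I\,\psi(I,m_I),$$

where $\psi$ is an arbitrary function with values in $[0,1]$. We extend $g$ to soft models by drawing the $k$ values independently from $p_{i_1},\dots,p_{i_k}$.

A random pair $(Y,Y')$ is **$(k,\delta)$-gradual** if

$$\mathbb P\big(|g(Y')-g(Y)|>\tfrac12\big)\le\delta\quad\text{for every $k$-pin statistic } g .$$

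Pin statistics can be highly nonlinear. Nevertheless, linear statistics control them at the scale

$$\eta_k=(8k^3\log s)^{-1/2}.$$

**Lemma 2.2.1.** *Let $g$ be a $k$-pin statistic.*

*(i) For all soft models, $|g(p')-g(p)|\le k\operatorname{dist}(p,p')$.*

*(ii) If $(Y,Y')$ has amplitude at most $\eta$, then for $t>0$*

$$\mathbb P\big(|g(Y')-g(Y)|>t\big)\le s^k\exp\big(-t^2/(k\eta)^2\big).$$

*In particular, a pair at distance at most $1/(2k)$ is $(k,0)$-gradual, and a pair of amplitude at most $\eta_k$ is $(k,s^{-k})$-gradual.*

*Proof.* (i) The laws of one pin under $p$ and $p'$ are at total variation distance $\operatorname{dist}(p,p')$. This distance is subadditive over independent pins.

(ii) Fix a slot $l\le k$, the locations $I'$ of the other $k-1$ pins, and their values $v$. As a function of the remaining pin, $\psi$ defines a linear statistic $w_{l,I',v}$.

Replace $p$ by $p'$ in one slot after the other. The change at slot $l$ is an average of $w_{l,I',v}(p')-w_{l,I',v}(p)$ over $I'$ and $v$. Only the law of $v$ depends on $(p,p')$. Therefore

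$$\frac{|g(p')-g(p)|}{k}\le\frac1k\sum_{l=1}^k\mathbb E_{I'}\max_{v}\big|w_{l,I',v}(p')-w_{l,I',v}(p)\big| .$$

Apply the convex increasing function $x\mapsto e^{x^2/\eta^2}$ and Jensen's inequality. Bound the maximum by the sum over the $s^{k-1}$ values of $v$, and use (2.2). This yields

$$\mathbb E\exp\Big(\big(g(Y')-g(Y)\big)^2/(k\eta)^2\Big)\le2s^{k-1}\le s^k,$$

and Markov's inequality concludes. ∎

## 2.3 Deformations

A **deformation** with parameters $(N,W,\varepsilon_0)$ is a family of random sequences of models $Y_{j,0},\dots,Y_{j,N}$, one for each level $j=1,\dots,J$, such that

1. the law of every $Y_{j,t}$ is at most $W\sigma_j$;
2. $\sum_j\varepsilon_j\le\varepsilon_0$, where $\varepsilon_j=\mathrm{TV}(\operatorname{law}Y_{j,0},\sigma_{j-1})+\mathrm{TV}(\operatorname{law}Y_{j,N},\sigma_j)$.

Its **length** is $S=JN$. It is $(k,\delta)$-gradual, or has amplitude at most $\eta$, if each pair $(Y_{j,t-1},Y_{j,t})$ has this property. A deformation need not be Markovian, reversible or easy to compute.

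**Example 2.3.1** (Flows)**.** Let $(Y_\beta)_{0\le\beta\le1}$ be a process with $\operatorname{law}Y_\beta\propto e^{-\beta\Phi}\rho$. Suppose that $(Y_\beta,Y_{\beta'})$ has amplitude at most $V|\beta-\beta'|+\eta_k/2$. Equal steps in $\beta$ give a deformation of amplitude at most $\eta_k$, with $W=e$, $\varepsilon_0=0$ and $S\le J+2V/\eta_k$. The posterior may have any number of modes.

**Example 2.3.2** (Markov chains)**.** Take any auxiliary space with a map to $\mathcal M$, and a law $\pi_0$ on it whose image is $\rho$. The space may contain latent variables or momenta. Let $\pi_j\propto L_j\pi_0$, and run $N$ steps of any $\pi_j$-invariant kernel from $\pi_{j-1}\le e\pi_j$. All marginals stay below $e\pi_j$. We obtain a deformation with $W=e$, for which $\varepsilon_0$ is the sum of the errors at the ends of the levels. It is $(k,\delta)$-gradual if one stationary step is $(k,\delta/e)$-gradual.

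**Example 2.3.3** (Large steps)**.** In the same setting, let $(X_0,\dots,X_q)$ be a random path whose law is invariant under time reversal. Suppose that every $X_t$ has law $\pi_0$, and that consecutive models have amplitude at most $\eta_k$. Example 2.1.1 provides such a path for any angle $\omega$, with $q=\lceil12\kappa\omega/\eta_k\rceil$, if the defect is at most $\eta_k/3$.

Use $X_q$ as a Metropolis proposal from $X_0$. In addition, reject the move if the misfit somewhere on the path exceeds both endpoint values by more than a constant $c\ge0$. Started from $\pi_j$, the accepted paths have density

$$\min\{L_j(X_0),L_j(X_q)\}/\rho(L_j)$$

with respect to the path law, restricted to the admissible paths. This is symmetric, so $\pi_j$ is invariant. The density is at most $e^J$, and at most $e^cL_j(X_t)/\rho(L_j)$ for every $t$.

Now insert the intermediate states of each accepted move, and repeat the current state $q$ times after each rejection. Then $N_0$ moves per level, started from $\pi_{j-1}$, form a $(k,e^{J+1}s^{-k})$-gradual deformation with $N=qN_0$ and $W=e(1+e^c)$. Large steps of this kind are thus covered, provided that they do not rely on jumping over high ridges of the misfit.

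# 3 Conditional Sampler

## 3.1 Mathematical Concepts

An **exact conditional simulator** returns a draw from $\rho(\cdot\,|\,\mathbf{hd})$. Its output is arbitrary when $\rho(\mathbf{hd})=0$.

One **resampling step** at level $j$ draws the pins $\mathbf{hd}$ of the current model $m$, simulates $m'\sim\rho(\cdot\,|\,\mathbf{hd})$, and accepts $m'$ with probability $\min\{1,L_j(m')/L_j(m)\}$. This is the step of Mariethoz et al. [2010], with the acceptance rule of Mosegaard and Tarantola [1995]. We denote its kernel by $K_j$ and its **Dirichlet form** by

$$\mathcal E_j(f)=\tfrac12\sum_{m,m'}\sigma_j(m)K_j(m,m')\big(f(m)-f(m')\big)^2 .$$

For fixed $I$, the stationary flow of accepted moves from $m$ to $m'$ is proportional to

$$\rho(\mathbf{hd})\,\rho(m|\mathbf{hd})\,\rho(m'|\mathbf{hd})\min\{L_j(m),L_j(m')\}.$$

This matrix is symmetric. It is positive semidefinite because $\min\{x,y\}=\int_0^\infty\mathbf 1(x>t)\mathbf 1(y>t)\,dt$, and rejections only add a nonnegative diagonal. Hence $K_j$ is $\sigma_j$-reversible, with spectrum in $[0,1]$.

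The **acceptance probability** is

$$\alpha_j(m,I)=\sum_{m'}\rho(m'|\mathbf{hd})\min\{1,L_j(m')/L_j(m)\}.$$

**Assumption 3.1.1.** *There are $a\in(0,1]$ and $\delta\ge0$ such that, for $j=1,\dots,J$, for $m\sim\sigma_j$ and for an independent $I$,*

$$\mathbb P\big(\alpha_j(m,I)<a\big)\le\delta .$$

This assumption says nothing about mixing. A chain that is frozen by its pins satisfies it with $a=1$.

## 3.2 Number of Pins

We say that the misfit has **sample size** $k_0$ if some function of $k_0$ pins is within $1/2$ of $\Phi(m)$ with probability at least $3/4$, for every $m$ in the support of $\rho$. This function is only used in the analysis.

**Proposition 3.2.1.** *If the misfit has sample size $k_0$ and $k\ge k_0$, then assumption 3.1.1 holds with $a=1/6$ and*

$$\delta=\delta_k:=3\exp\big(J-\lfloor k/k_0\rfloor/8\big).$$

*Moreover, $\delta_k\ge e^{J+1}s^{-k}$.*

*Proof.* Let $\hat\Phi(\mathbf{hd})$ be a median of the estimates from $\lfloor k/k_0\rfloor$ disjoint groups of pins. Call $(m,I)$ bad if $|\hat\Phi(\mathbf{hd})-\Phi(m)|>1/2$. By Hoeffding's inequality, this has probability at most $\delta'=e^{-\lfloor k/k_0\rfloor/8}$ when $m\sim\rho$. By Markov's inequality, the event $\rho(\text{bad}\,|\,\mathbf{hd})>1/2$ has probability at most $2\delta'$.

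Outside these two events, the proposal satisfies $|\Phi(m')-\Phi(m)|\le1$ with probability at least $1/2$. Thus $\alpha_j\ge1/(2e)>1/6$. Passing from $\rho$ to $\sigma_j$ costs a factor $e^J$ by (2.1). The last claim follows from $3>e$ and $\log s>1/8$. ∎

**Example 3.2.2** (Linear data, arbitrary prior)**.** Let $\Phi=F(w_1,\dots,w_r)$, where the $w_l$ are linear statistics and $F:[-1,1]^r\to[0,J]$ is $\Gamma$-Lipschitz for the maximum norm. Estimate each $w_l$ by its average over the pins. Hoeffding's inequality and a union bound give

$$k_0=\lceil8\Gamma^2\log(8r)\rceil$$

for every prior and every grid. For observed values in $[-1,1]$ with independent Gaussian errors of variance $\tau^2$, one may take $\Gamma=J=\lceil2r/\tau^2\rceil$.

**Example 3.2.3** (Groundwater flow)**.** Suppose that $|\Phi(m)-\Phi(m')|\le1/2$ whenever $\operatorname{dist}(m,m')\le h$. Suppose also that every model in the support is within $h/2$ of one of $H$ representatives. As in Benedek and Itai [1991], choose the representative with the fewest mismatches on the pins. With

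$$k_0=\lceil8h^{-2}\log(8H)\rceil,$$

all $H$ mismatch frequencies are accurate to $h/4$ with probability at least $3/4$. The chosen representative is then within $h$ of $m$, so $k_0$ is a sample size.

Consider a regular grid on the unit cube in dimension $d_0\in\{2,3\}$, and any prior whose models have total interface area at most $P$. Cut the domain into $q^{d_0}$ equal cubes and keep the dominant facies in each. By the Poincaré inequality for functions of bounded variation, this changes a volume of at most $CP/q$. For $q=\lceil4CP/h\rceil$, two models with the same coarse version are within $h/2$ of each other. Hence $\log H\le q^{d_0}\log s$.

Give each facies a fixed positive conductivity, and let $a_m$ be the resulting field. Let the head $u_m$ solve $-\operatorname{div}(a_m\nabla u_m)=f_0$, with a bounded source and zero boundary values. The estimate of Meyers [1963], applied after reflection across the faces, bounds $\|\nabla u_m\|_{L^p}$ uniformly in $m$ for some $p>2$. The energy estimate and Hölder's inequality give

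$$\|u_m-u_{m'}\|_{H^1}\le C\|(a_m-a_{m'})\nabla u_m\|_{L^2}\le C\operatorname{dist}(m,m')^{1/2-1/p}.$$

Let the data be $r$ head averages with kernels bounded in $L^2$, bounded observed values, and independent Gaussian errors of variance $\tau^2\le1$. Then $J$ and $k_0$ are bounded by polynomials in $r$, $1/\tau$ and $P$, independently of the grid. The degree depends on the conductivity contrast.

# 4 Annealed Resampling Algorithm

The sampler visits the levels in increasing order. It uses $T=JR$ resampling steps, hence $T+1$ simulations and forward evaluations.

**Algorithm 1** Annealed resampling

```
1: Input: k, J and R
2: m ← unconditional simulation
3: for j = 1, ..., J do
4:   repeat R times
5:     draw k pixels I independently from λ
6:     m' ← simulation conditioned on (I, m_I)
7:     m ← m' with probability min{1, L_j(m')/L_j(m)}
8: return m
```

## 4.1 Comparison with Gradual Steps

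The idea is as follows. A function that changes slowly under resampling can be predicted from the pins. Its level sets are then described by pin statistics, which a gradual step hardly moves.

**Proposition 4.1.1.** *Let assumption 3.1.1 hold at level $j$, and let $f:\mathcal M\to[0,1]$. There are $k$-pin statistics $g_t$, $0\le t\le1$, only finitely many of them distinct, such that the function*

$$D(m)=\int_0^1\big|\mathbf 1(f(m)>t)-g_t(m)\big|\,dt$$

*satisfies*

$$\sigma_j(D^2)\le\frac2a\,\mathcal E_j(f)+\delta. \tag{4.1}$$

*For every $(k,\delta)$-gradual pair of models $(Y,Y')$, there is a random variable $B\in[0,1]$ with $\mathbb EB\le\delta$ and*

$$|f(Y')-f(Y)|\le2D(Y)+2D(Y')+B. \tag{4.2}$$

*In particular, if both $Y$ and $Y'$ have law $\sigma_j$, then*

$$\tfrac12\,\mathbb E\big(f(Y')-f(Y)\big)^2\le\frac{24}{a}\,\mathcal E_j(f)+14\,\delta .$$

*Proof.* Fix $\mathbf{hd}$ with $\rho(\mathbf{hd})>0$. Let $\mathcal A$ be the set of models in the support of $\rho(\cdot\,|\mathbf{hd})$ with $\alpha_j(m,I)\ge a$. It is not empty, because a model of smallest likelihood in this support accepts every proposal. Let $m^*$ maximize $L_j$ on $\mathcal A$, and define

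$$\nu(m')=\frac{\rho(m'|\mathbf{hd})\min\{1,L_j(m')/L_j(m^*)\}}{\alpha_j(m^*,I)},\qquad \hat f(\mathbf{hd})=\nu(f).$$

Put $\hat f(\mathbf{hd})=0$ if $\rho(\mathbf{hd})=0$.

For $m\in\mathcal A$ we have $L_j(m)\le L_j(m^*)$. So the probability of proposing and accepting $m'$ is at least $a\nu(m')$. By Jensen's inequality, the mean squared change of $f$ given $(m,I)$ is at least $a(f(m)-\hat f(\mathbf{hd}))^2$. Averaging over $m\sim\sigma_j$ and $I$ gives

$$\mathbb E\big(f(m)-\hat f(I,m_I)\big)^2\le\frac2a\,\mathcal E_j(f)+\delta .$$

Set $g_t(m)=\mathbb P_I(\hat f(I,m_I)>t)$. Since $\hat f$ takes finitely many values, there are finitely many distinct $g_t$. For $x,y\in[0,1]$ we have $\int_0^1|\mathbf 1(x>t)-\mathbf 1(y>t)|\,dt=|x-y|$. Hence $D(m)\le\mathbb E_I|f(m)-\hat f(I,m_I)|$, and (4.1) follows by Jensen's inequality.

Let $D_t(m)$ be the integrand in the definition of $D(m)$. If exactly one of $f(Y)$ and $f(Y')$ exceeds $t$, then

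$$1\le D_t(Y)+D_t(Y')+|g_t(Y')-g_t(Y)|.$$

In all cases we therefore have

$$\big|\mathbf 1(f(Y')>t)-\mathbf 1(f(Y)>t)\big|\le2D_t(Y)+2D_t(Y')+\mathbf 1\big(|g_t(Y')-g_t(Y)|>\tfrac12\big).$$

Integration over $t$ gives (4.2), where $B$ is the integral of the last term.

Finally, when both laws are $\sigma_j$, squaring (4.2) bounds half the mean square by $12\,\sigma_j(D^2)+3\delta/2$. Then (4.1) gives the last claim. ∎

## 4.2 Convergence of the Sampler

Practical simulators honor hard data only approximately, as Jäggli [2018, chapter 3] points out. We say that a simulator with output law $\tilde\rho(\cdot\,|\mathbf{hd})$ has **error** at most $\theta$ if its unconditional law is within $\theta$ of $\rho$ in total variation, and if

$$\mathbb E_{m\sim\sigma_j,\,I}\ \mathrm{TV}\big(\tilde\rho(\cdot\,|\mathbf{hd}),\rho(\cdot\,|\mathbf{hd})\big)\le\theta\qquad\text{for all } j .$$

The quantities $K_j$, $\mathcal E_j$ and $\alpha_j$ always refer to the exact simulator.

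**Theorem 4.2.1.** *Let $\rho$ be any prior, and let assumption 3.1.1 hold with $k$ pins and constants $a,\delta$. Suppose that there exists a $(k,\delta)$-gradual deformation with parameters $(N,W,\varepsilon_0)$ and length $S=JN$. If the simulator has error at most $\theta$, the output law $\nu_T$ of algorithm 1 satisfies*

$$\mathrm{TV}(\nu_T,\sigma)\le8S\sqrt{\frac{W}{aT}}+\varepsilon_0+5S\sqrt{W\delta}+6T\theta .$$

*Proof.* Put

$$b=\varepsilon_0+5S\sqrt{W\delta}+6T\theta,\qquad q=4S\sqrt{W/(aT)}.$$

The claimed bound is $b+2q$, so we may assume $b\le1$ and $q\le1/2$. Since $W\ge1$, this implies $\delta\le\sqrt{W\delta}$.

*Step 1: one level.* Let $f:\mathcal M\to[0,1]$. Sum (4.2) along $Y_{j,0},\dots,Y_{j,N}$, and use $\mathbb ED(Y_{j,t})\le(W\sigma_j(D^2))^{1/2}$. With (4.1), we obtain

$$|\sigma_j(f)-\sigma_{j-1}(f)|\le\varepsilon_j+5N\sqrt{W\delta}+4N\sqrt{2W\mathcal E_j(f)/a}. \tag{4.3}$$

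*Step 2: backward equation.* Fix $f:\mathcal M\to[0,1]$, and let $\tilde K_j$ be the kernel that uses the actual simulator. Define

$$u_J=f,\qquad u_{j-1}=\tilde K_j^Ru_j,\qquad v_j=K_j^Ru_j .$$

All these functions take values in $[0,1]$, and $|\nu_T(f)-\rho(u_0)|\le\theta$. We have

$$\tilde K_j^R-K_j^R=\sum_{t=0}^{R-1}K_j^t(\tilde K_j-K_j)\tilde K_j^{R-1-t}.$$

As $\sigma_jK_j=\sigma_j$, it follows that $\sigma_j(|u_{j-1}-v_j|)\le R\theta$. By (2.1),

$$\sigma_{j-1}(|u_{j-1}-v_j|)\le eR\theta. \tag{4.4}$$

Because $\sigma_j(u_j)=\sigma_j(v_j)$, a telescoping sum gives

$$\sigma(f)-\rho(u_0)=\sum_j(\sigma_j-\sigma_{j-1})(v_j)+\sum_j\sigma_{j-1}(v_j-u_{j-1}).$$

Let $\mathcal E=\sum_j\mathcal E_j(v_j)$ and $x=4N\sqrt{2WJ\mathcal E/a}$. From (4.3), (4.4) and the Cauchy–Schwarz inequality,

$$|\nu_T(f)-\sigma(f)|\le b+x. \tag{4.5}$$

*Step 3: energy balance.* For $0\le y\le1$ we have $2R(1-y)y^{2R}\le1-y^{2R}$. The spectrum of $K_j$ lies in $[0,1]$, so

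$$2R\,\mathcal E_j(v_j)\le\sigma_j(u_j^2)-\sigma_j(v_j^2).$$

The right side equals

$$\big[\sigma_j(u_j^2)-\sigma_{j-1}(u_{j-1}^2)\big]-(\sigma_j-\sigma_{j-1})(v_j^2)+\sigma_{j-1}(u_{j-1}^2-v_j^2).$$

Sum over $j$. The brackets telescope to at most 1. The last terms contribute at most $2eT\theta\le6T\theta$ by (4.4). To the middle terms we apply (4.3) again, with $\mathcal E_j(v_j^2)\le4\mathcal E_j(v_j)$. Altogether,

$$2R\,\mathcal E\le1+b+2x .$$

Since $x^2=q^2\cdot2R\mathcal E$, we get $x^2\le q^2(2+2x)$. For $q\le1/2$ this implies

$$x\le q^2+q\sqrt{q^2+2}\le2q.$$

Inserting this into (4.5) completes the proof. ∎

Proposition 3.2.1 and lemma 2.2.1 turn the theorem into an explicit bound.

**Corollary 4.2.2.** *Let the simulator be exact, let the misfit have sample size $k_0$, and let $0<\varepsilon<1$. Suppose that there is a $(k,\delta_k)$-gradual deformation with $\varepsilon_0\le\varepsilon$, for instance one of amplitude at most $(8k^3\log s)^{-1/2}$. If*

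$$k\ge k_0\big\lceil8\big(J+\log(75S^2W/\varepsilon^2)\big)\big\rceil\qquad\text{and}\qquad T\ge384\,WS^2/\varepsilon^2,$$

*then $\mathrm{TV}(\nu_T,\sigma)\le3\varepsilon$.*

For the flows of example 2.3.1, the cost is $O\big((J^2+V^2k^3\log s)/\varepsilon^2\big)$. The number of pixels does not appear.

Conversely, if the sampler tracks all levels, then a gradual deformation exists for a number of pins that is smaller by a logarithmic factor.

**Proposition 4.2.3.** *Run algorithm 1 with an exact simulator and $pk$ pins, where $p$ is a positive integer. Suppose that its law after each level $j$ is within $\varepsilon$ of $\sigma_j$. Then there is a $(k,11e^{-p/8})$-gradual deformation with parameters $(R,e,2J\varepsilon)$.*

*Proof.* Apply example 2.3.2 to $K_j$. The hypothesis gives $\mathrm{TV}(\sigma_{j-1}K_j^R,\sigma_j)\le2\varepsilon$.

Consider a stationary step from $m$ to $m^+$, and a $k$-pin statistic $g$ defined by $\psi$. The average of $\psi$ over the $p$ groups of pins is within $1/4$ of $g(m)$, except with probability $2e^{-p/8}$. The pair $(m^+,I)$ has the same law and the same pins as $(m,I)$, so the same holds for $g(m^+)$. The step is therefore $(k,4e^{-p/8})$-gradual, and $4e<11$. ∎

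# 5 Applications

## 5.1 Hidden Parameterizations

Given a parameterization, the **latent posterior** $\pi$ is the law of $Z$ after the law of $(Z,M)$ has been reweighted by $e^{-\Phi(M)}$. It satisfies a **Poincaré inequality** with constant $C_P$ if

$$\operatorname{Var}_\pi\varphi\le C_P\,\pi(|\nabla\varphi|^2)$$

for all bounded Lipschitz functions $\varphi$. This is the usual condition for fast convergence of Langevin dynamics in the latent space. The next theorem transfers it to plain ISR, which has access to neither $Z$ nor $G$.

**Theorem 5.1.1.** *Let assumption 3.1.1 hold at level $J$, with $\delta\ge e^Js^{-k}$. Suppose that the prior has a $\kappa$-Lipschitz parameterization of any dimension, with defect at most $\eta_k/3$, whose latent posterior has Poincaré constant $C_P$. Put $\Lambda=288(1+9k^2\kappa^2C_P)$. Then*

$$\mathrm{TV}(\rho K_J^T,\sigma)^2\le e^J\big(e^{-aT/\Lambda}+\Lambda\delta\big).$$

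*Proof.* Let $(Z,M)$ have the reweighted law, which is at most $e^J$ times the original one. For $f:\mathcal M\to[0,1]$, take $g_t$ and $D$ from proposition 4.1.1. Let $\chi(x)=\min\{1,\max\{0,3x-1\}\}$ and

$$\varphi(z)=\int_0^1\chi\big(g_t(G(z))\big)\,dt .$$

By lemma 2.2.1(i), this is a finite convex combination of $3k\kappa$-Lipschitz functions.

Let $B$ be the length of the set of $t$ with $|g_t(M)-g_t(G(Z))|>1/6$. Lemma 2.2.1(ii) gives $\mathbb EB\le e^Js^{-k}\le\delta$. Let $U$ be the length of the set of $t$ with

$$\big|g_t(G(Z))-\mathbf 1(f(M)>t)\big|\ge\tfrac13 .$$

Then $U\le B+6D(M)$. By (4.1),

$$\mathbb EU^2\le2\delta+72\,\sigma(D^2)\le144\big(\mathcal E_J(f)/a+\delta\big).$$

For $t$ outside the second set, $\chi\circ g_t\circ G$ is constant near $Z$ and equals $\mathbf 1(f(M)>t)$ there. Hence, almost surely,

$$|\varphi(Z)-f(M)|\le U,\qquad|\nabla\varphi(Z)|\le3k\kappa\,U .$$

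The Poincaré inequality now yields

$$\operatorname{Var}_\sigma f\le2\,\mathbb EU^2+2\operatorname{Var}_\pi\varphi\le\Lambda\big(\mathcal E_J(f)/a+\delta\big). \tag{5.1}$$

Let $V_t=\operatorname{Var}_\sigma(K_J^tf)$. The spectrum of $K_J$ lies in $[0,1]$, so (5.1) gives

$$V_t-V_{t+1}\ge\mathcal E_J(K_J^tf)\ge a(V_t/\Lambda-\delta).$$

Therefore $V_T\le e^{-aT/\Lambda}+\Lambda\delta$. Finally, $\rho\le e^J\sigma$ implies $|\rho(K_J^Tf)-\sigma(f)|^2\le e^JV_T$. ∎

**Corollary 5.1.2.** *Let the misfit have sample size $k_0$, let $0<\varepsilon<1$, and put*

$$\ell=J+\log\big(2k_0(1+\kappa^2C_P)/\varepsilon\big),\qquad k=Ck_0\lceil\ell\rceil,$$

*where $C$ is a sufficiently large absolute integer. If a parameterization as in theorem 5.1.1 exists, then exact ISR with $k$ pins, started from the prior, is within $\varepsilon$ of the posterior after*

$$T=O\big(k_0^2\,\ell^3\,(1+\kappa^2C_P)\big)$$

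*steps.*

*Proof.* Use proposition 3.2.1. We have $e^J\Lambda\delta_k/\varepsilon^2=O(C^2\ell^2e^{2\ell-C\ell/8})$ with an absolute implied constant. As $\ell\ge1$, this is at most $1/2$ for large $C$. It remains to take $T=\lceil6\Lambda(J+\log(2/\varepsilon^2))\rceil$. ∎

## 5.2 Layers and Textures

For the following class, the Poincaré inequality need not be assumed.

**Corollary 5.2.1.** *Let $\Phi=F(w_1,\dots,w_r)$ be as in example 3.2.2, with $F$ convex. Let $k$ be as in corollary 5.1.2 with $C_P=4$. Suppose that the prior has a $\kappa$-Lipschitz parameterization such that*

1. *$Z$ is a standard Gaussian vector conditioned on a closed convex set $\mathcal C$ with nonempty interior;*
2. *each $w_l\circ G$ is affine on $\mathcal C$;*
3. *given $Z=z$, the pair $(M,G(z))$ has amplitude at most $\eta_k/3$, for every $z\in\mathcal C$.*

*Then the conclusion of corollary 5.1.2 holds with $C_P=4$, independently of $n$ and $d$.*

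*Proof.* Fix $z$, and put $X=\max_l|w_l(M)-w_l(G(z))|$ and $\eta=\eta_k/3$. Conditionally on $Z=z$, we have $\mathbb Ee^{X^2/\eta^2}\le2r$. Moreover $\eta^2\le1/k_0\le1/(8\Gamma^2\log(8r))$. By Jensen's inequality,

$$\mathbb Ee^{\Gamma X}\le e^{1/2}\,\mathbb Ee^{\Gamma^2X^2/2}\le e^{1/2}(2r)^{\Gamma^2\eta^2/2}\le e^{9/16}<2,$$

and hence $\mathbb Ee^{-\Gamma X}\ge1/2$. Up to a factor between $1/2$ and $2$, the density of $\pi$ is thus proportional to

$$\mathbf 1_{\mathcal C}(z)\exp\Big(-\tfrac12|z|^2-F\big(w_1(G(z)),\dots,w_r(G(z))\big)\Big).$$

A standard Gaussian law multiplied by a log-concave function has Poincaré constant at most 1 [Brascamp and Lieb, 1976]. A bounded perturbation multiplies this constant by at most the ratio of its bounds [Holley and Stroock, 1987], which is 4 here. ∎

In the two examples below, $G$ is extended outside $\mathcal C$ by projecting onto $\mathcal C$.

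**Example 5.2.2** (Layers)**.** Let $s-1$ Gaussian surfaces, each of pointwise variance at most $v^2$, cut the unit cube into layers. They may have any finite number of coefficients. The set $\mathcal C$ requires them to be ordered, to stay in the cube, and to have bounded slopes. Let $G(z)$ give the facies fractions in each pixel, and let $M$ give the facies at the pixel centers. Then $\kappa\le(s-1)v$, and condition 3 holds on all sufficiently fine grids. Condition 2 holds when the weights $w_l(i,c)$ do not depend on depth, as for areal averages of transmissivity or of vertical travel time.

**Example 5.2.3** (Textures)**.** Let $G(z)$ be a map of local facies proportions that is affine on $\mathcal C$. Given $z$, let $M$ be any texture with these marginals whose pixels split into $n_0$ classes, each consisting of mutually independent pixels. Every texture with a finite range of dependence is of this kind. Hoeffding's lemma within the classes and Hölder's inequality between them [Janson, 2004] bound the amplitude by $2\sqrt{n_0/n}$. The corollary then applies to every convex Lipschitz misfit of linear data, once $n\ge36\,n_0/\eta_k^2$.

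# 6 Limits of Conditional Simulation

## 6.1 A Lower Bound for All Algorithms

The threshold $k^{-3/2}$ might seem to be an artifact of lemma 2.2.1, or of choosing the pins at random. It is neither. A **black-box algorithm** may call the exact simulator with any hard data and evaluate $\Phi$ at any model. It may choose its calls adaptively and compute without restriction between them. This includes learning schemes such as PoPEx.

**Theorem 6.1.1.** *For every sufficiently large $k$ and every integer $A$ with $40\log k\le A\le k/8$, there is a family of inverse problems with two facies, $n=k^2$ pixels, $J=A$, and priors of full support, such that:*

*(i) each problem satisfies assumption 3.1.1 with $k$ pins, $a=1/2$ and $\delta=6e^{-A/3}$;*

*(ii) each problem has a deformation with parameters $(1,6,8Ae^{-A/3})$ and amplitude at most $10Ak^{-3/2}$, whose steps also have distance at most $A/k$;*

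*(iii) every black-box algorithm with at most $e^{A/40}$ calls has, on some problem of the family, an output law at total variation distance at least $1/2$ from the posterior.*

If the amplitude were at most $\eta_k$, theorem 4.2.1 would solve these problems to constant accuracy with $O(A^2)$ calls. Instead, the cost is superpolynomial in $k$ once $A/\log k\to\infty$. The obstacle resembles the one in information-set decoding [Prange, 1962]: many pins must all avoid an unknown set of pixels.

*Proof.* Label the facies 0 and 1. Put

$$b=\lfloor k/4\rfloor,\qquad H=2^b,\qquad p=A/k,\qquad\gamma=e^{-A/3}.$$

Draw $x_1,\dots,x_H$ independently from the uniform law $\mu_0$ on $\{0,1\}^n$. Obtain $y_\iota$ from $x_\iota$ by flipping an independent uniform set of $pn=Ak$ pixels. Let $\mu_x$ and $\mu_y$ be the two empirical laws, and let $\mathcal Y=\{y_1,\dots,y_H\}$. Define

$$\rho=\gamma\,\mu_0+(1-\gamma-\gamma^2)\,\mu_x+\gamma^2\mu_y,\qquad\Phi=A\cdot\mathbf 1_{\mathcal M\setminus\mathcal Y}.$$

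Then $\sigma(\mathcal Y)\ge\gamma^2/(\gamma^2+\gamma^3)\ge3/4$.

*Step 1: three likely events.* The family consists of the problems for which the events (a), (b) and (c) below occur. Each has probability tending to one as $k\to\infty$, uniformly in $A$.

(a) *Any two points with different indices $\iota$ are at distance at least $1/3$.* Two such points are independent and uniform. The failure probability is therefore at most $4H^2e^{-n/18}$.

(b) *For a uniform index $\iota$, the pair $(x_\iota,y_\iota)$ has amplitude at most $\eta=10Ak^{-3/2}$.* The increment of a linear statistic has the form

$$\Delta_\iota=\frac1n\sum_ic_i\,(y_{\iota,i}-x_{\iota,i}),\qquad c\in[-2,2]^n .$$

Fix $c$. Given the flipped set, $\Delta_\iota$ is a sum of $Ak$ independent symmetric terms bounded by $2/n$. So (2.3) applies with $v=2\sqrt A\,k^{-3/2}$, and also $|\Delta_\iota|\le2p$. The variables $\exp(\Delta_\iota^2/\eta^2)$ are thus independent, have mean at most $3/2$, and are bounded by $e^{k/25}$.

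By Hoeffding's inequality, their average exceeds 2 with probability at most $\exp(-He^{-2k/25}/2)$. This is doubly exponentially small in $k$. The average is convex in $c$, so a union bound over the $2^n$ vertices of $[-2,2]^n$ suffices.

(c) Identify hard data with the subcube $C$ of models that honor them, and let $|C|$ be the number of fixed pixels. Put $q_C=1$ if $|C|<b/2$, and $q_C=e^{-pb/2}$ otherwise. The third event is that

$$\sum_\iota\mathbb P(y_\iota\in C\,|\,x_\iota)\le2H2^{-|C|}+2nq_C\quad\text{for all } C. \tag{6.1}$$

The terms of this sum are independent and have mean $2^{-|C|}$. They are at most $q_C$. Indeed, on $l=\lceil b/2\rceil$ given pixels, any prescribed pattern of flips has probability at most

$$\binom{n-l}{pn}\Big/\binom n{pn}\le(1-p)^l,$$

because $pn\le(n-l)/2$. Using $e^t\le1+2t$ on $[0,1]$, the exponential Markov inequality shows that (6.1) fails for one given $C$ with probability at most $e^{-2n}$. There are $3^n$ subcubes, and $3<e^2$.

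*Step 2: proof of (i).* A model outside $\mathcal Y$ accepts every proposal. From $y_\iota$, the rejection probability is at most the prior mass of the other models honoring the pins, divided by $\rho(y_\iota)\ge\gamma^2/H$.

The point $x_\iota$ honors the pins with probability $(1-p)^k\le e^{-A}$. By (a), a point with another index does so with probability at most $(2/3)^k$. A uniform model does so with probability at most $(2/3)^k+e^{-n/18}\le2(2/3)^k$. Since $H(2/3)^k\le e^{-k/8}\le e^{-A}$, we obtain

$$\mathbb E_I\big(1-\alpha_j(y_\iota,I)\big)\le\gamma^{-2}\big(e^{-A}+2H(2/3)^k\big)\le3e^{-A/3}.$$

Markov's inequality gives (i).

*Step 3: proof of (ii).* In the unnormalized measure $e^jL_j\rho$, the three components have masses

$$\gamma\big(1+(e^j-1)\mu_0(\mathcal Y)\big)\le2\gamma,\qquad1-\gamma-\gamma^2,\qquad\gamma^2e^j .$$

Drop the first component and normalize. This gives a law $\nu_j=(1-t_j)\mu_x+t_j\mu_y$ with $\mathrm{TV}(\nu_j,\sigma_j)\le4\gamma$ and $\nu_j\le2\sigma_j$. By (2.1), also $\nu_{j-1}\le6\sigma_j$.

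Couple $\nu_{j-1}$ and $\nu_j$ through the same uniform index $\iota$. The two models are then either equal or form the pair $\{x_\iota,y_\iota\}$. Together with (b), this proves (ii).

*Step 4: proof of (iii).* Fix points $x_\iota$ that satisfy (6.1), and keep the flips random. Consider the null problem with constant misfit $A$ and prior

$$\rho^0\propto\gamma\mu_0+(1-\gamma-\gamma^2)\mu_x.$$

The run of an algorithm on this problem is independent of the flips. Since $\rho(C)\ge\gamma2^{-|C|}$,

$$\mathrm{TV}\big(\rho(\cdot|C),\rho^0(\cdot|C)\big)\le\frac{\gamma^2\mu_y(C)}{\rho(C)}\le\min\Big\{1,\frac{\gamma2^{|C|}}H\Big\}\sum_\iota\mathbf 1(y_\iota\in C).$$

We have $2^{-b/2}\le e^{-pb/2}\le e^{-A/10}$. By (6.1), the mean of the right side over the flips is therefore at most

$$\zeta=2\gamma+2k^2e^{-A/10}\le4e^{-A/20}.$$

Equation (6.1) with $|C|=n$ also shows that any fixed model lies in $\mathcal Y$ with probability at most $\zeta$.

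Couple the real run with the null run until their answers first differ. Each call causes a first difference with probability at most $\zeta$. The null output lies in $\mathcal Y$ with probability at most $\zeta$. With $Q\le e^{A/40}$ calls, the real output thus lies in $\mathcal Y$ with probability at most $(Q+1)\zeta$.

For large $k$, the events (a), (b) and (c) occur together with probability at least $1/2$. So there is a problem in the family on which the output lies in $\mathcal Y$ with probability at most

$$2(Q+1)\zeta\le16e^{-A/40}\le16/k\le1/4.$$

As $\sigma(\mathcal Y)\ge3/4$, this proves (iii). ∎

# 7 Discussion and Conclusion

Once enough pins are used for the proposals to be accepted, the mere existence of a short and sufficiently gradual deformation along the tempered posteriors makes conditional simulation efficient. There is no need to find that deformation, or the coordinates in which it is simple. Theorem 6.1.1 shows that the admissible step size is optimal up to a logarithm, even against algorithms that learn where to put their pins.

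### Number of Pins

The right $k$ need not be known. As in PoPEx, it can be drawn uniformly from $\{0,\dots,n_{\max}\}$ at each step. The resulting Dirichlet form is at least $1/(n_{\max}+1)$ times that for any fixed $k\le n_{\max}$. Theorems 4.2.1 and 5.1.1 then hold with $a/(n_{\max}+1)$ in place of $a$.

### Parallel Scaling

Separate runs of algorithm 1 are independent and need no communication. With an exact simulator, they can be given the annealed importance weights of Neal [2001]. The $T$ steps within one run remain sequential.

### Limitations

The upper bounds concern pins copied from a single parent model. They do not cover the PoPEx rule, which may take each pin from a different parent. They count simulations and forward evaluations, whose individual cost still depends on the grid. The polynomial degrees are high, so the bounds are not tuning rules. We have not shown that a particular multiple-point simulator has a small error $\theta$, nor that a particular channelized flow problem admits a short deformation. The misfit in the lower bound is an abstract one.

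### Open Questions

Can a nonreversible use of pins reduce the cost from $S^2$ to $S$? Can learned pin locations improve on the amplitude $k^{-3/2}$ for priors with more structure, such as stationary ones?

# Bibliography

M. Amaya, N. Linde, and E. Laloy. Hydrogeological multiple-point statistics inversion by adaptive sequential Monte Carlo. *Advances in Water Resources*, 166, 2022.

N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

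Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statistical Science*, 28, 2013.

P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, 3, 1993.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. In *ICLR*, 2025. arXiv:2407.16936.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

M. Hairer, A. M. Stuart, and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Annals of Applied Probability*, 24, 2014.

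T. M. Hansen, K. S. Cordua, and K. Mosegaard. Inverse problems with non-trivial priors: efficient solution through sequential Gibbs sampling. *Computational Geosciences*, 16, 2012.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

L. Y. Hu. Gradual deformation and iterative calibration of Gaussian-related stochastic models. *Mathematical Geology*, 32, 2000.

C. Jäggli. *PoPEx – An adaptive conditional sampler for solving inverse problems in hydrogeology*. PhD thesis, University of Neuchâtel, 2018. doi:10.35662/unine-thesis-2753.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

E. Laloy, N. Linde, D. Jacques, and G. Mariethoz. Merging parallel tempering with sequential geostatistical resampling for improved posterior exploration of high-dimensional subsurface categorical fields. *Advances in Water Resources*, 90, 2016.

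E. Laloy, R. Hérault, D. Jacques, and N. Linde. Training-image based geostatistical inversion using a spatial generative adversarial neural network. *Water Resources Research*, 54, 2018.

J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6, 1996.

L. Lovász. Hit-and-run mixes fast. *Mathematical Programming*, 86, 1999.

G. Mariethoz, P. Renard, and J. Caers. Bayesian inverse problem and optimization with iterative spatial resampling. *Water Resources Research*, 46, W11530, 2010.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17, 1963.

K. Mosegaard and A. Tarantola. Monte Carlo sampling of solutions to inverse problems. *Journal of Geophysical Research*, 100, 1995.

R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

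G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

E. Prange. The use of information sets in decoding cyclic codes. *IRE Transactions on Information Theory*, 8, 1962.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185, 2001.
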